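# The Memory Needed to Optimize Macro-F1 Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for non-decomposable performance metrics typically keep a few counters per class and no past data. This suffices for concave and for linear-fractional metrics. The same algorithms are also run on multi-class macro-F1, which belongs to neither family. We show that no algorithm of this size has polynomially decaying regret for macro-F1, and we determine how much memory is needed. With $m$ balanced classes, horizon $n$ and $S$ bits of memory, the minimax regret is $\sqrt{m/S}$ up to a factor $n^{o(1)}$. This holds for even $m$ with $\ln^2 n\ll m\le n^{0.99}$, and for all $S$ from twice the size of the counters up to $m^{1/3}n^{2/3}$. The lower bound is unconditional. It applies to i.i.d. data, exact conditional probabilities and unlimited computation.

## 1 Introduction

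Classifiers are often judged by functions of their confusion matrix that are not averages of per-instance scores. A standard choice in multi-class problems is macro-F1, the mean of the F1 scores of the classes. In the online setting the metric is computed at the end of a sequence of instances, but each prediction is final when it is issued.

Kotłowski et al. (2024) proposed a general algorithm for this setting, OMMA, whose only state is the running confusion matrix. They proved regret $O(\ln n/n)$ for smooth concave metrics. Kotłowski et al. (2026) obtained regret $\tilde O(n^{-1/2})$ for linear-fractional metrics with a single scalar as the state. Multi-class macro-F1 is a sum of $m$ ratios that compete for the same instances, so neither result covers it. The first of these papers runs OMMA on macro-F1 with good results. It also names this metric as evidence that some assumption like concavity is needed.

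It is therefore natural to ask whether a better algorithm of similar size can handle macro-F1. One might add restarts or perturbations, or run several copies, and rely on a long stream to reveal the best local optimum. We show that every such approach fails in the worst case. To reach regret $\varepsilon$, an algorithm needs about $m/\varepsilon^2$ bits, even if the stream is longer than this by an arbitrary polynomial factor.

The contributions are the following.

- We prove that every algorithm with $S$ bits has regret at least $n^{-o(1)}\sqrt{m/S}$ in the range stated in the abstract. In particular, $n^{o(1)}$ bits per class give no polynomial rate.
- We give an algorithm with regret $\tilde O(\sqrt{m/S}+(m/n)^{1/3})$, which matches the lower bound in both $m$ and $S$. So macro-F1 can be learned at a polynomial rate, but only with much more memory than its counters take.
- We extend both bounds to the macro-averaged Jaccard index, and the lower bound to learners that return a classifier after one pass.

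**Related work.** Online optimization of the binary F-measure was studied by Busa-Fekete et al. (2015). The two papers above are the closest work on general metrics. Their lower bounds concern adversarial inputs and sampling error, respectively, and do not involve memory. In the batch setting, Narasimhan et al. (2015) cast metric maximization as optimization over feasible confusion matrices, a view we adopt. Narasimhan et al. (2016) studied multi-class macro-F1, which lies in a class of objectives that is NP-hard to optimize in general. Hardness of that kind does not constrain memory when computation is free. We know of no earlier memory lower bound for this metric.

Memory lower bounds are known for parity learning (Raz, 2016), correlation detection (Dagan and Shamir, 2018) and related testing problems (Garg et al., 2020). For parity equations with bias $\delta$, including sparse equations, Garg et al. (2021) proved bounds proportional to $1/\delta$. They conjectured $1/\delta^2$ for dense equations, and an optimal bound for that problem appears in arXiv:2612.49123.

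We need a $1/\delta^2$ testing bound for sparse equations. We derive it from the decomposition of Forbes and Kelley (2018), which builds on Haramaty et al. (2018), together with hypercontractivity. Lee (2019) uses a similar combination for product tests. We claim no novelty for these tools. Our main step is to embed such a test in macro-F1 without losing any power of $m$.

## 2 Problem setup

Let $(x,y)\sim P$, where $x\in\mathcal X$ and $y\in\{e_1,\dots,e_m\}$ is a one-hot label, and let $\eta(x)=\mathbb E[y\mid x]$. For a one-hot prediction $\hat y$, put
$$C(y,\hat y)=(y\circ\hat y,\ \hat y,\ y)\in\mathbb R^{3m},$$
where $\circ$ is the entrywise product. Let $\mathcal C$ be the convex hull of these vectors. A point $C=(\mathrm{tp},q,p)\in\mathcal C$ lists the diagonal, the column sums and the row sums of a confusion matrix. With the convention $0/0=0$, macro-F1 is
$$\psi(C)=\frac1m\sum_{j=1}^m\frac{2\,\mathrm{tp}_j}{p_j+q_j}.$$

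The examples $(x_t,y_t)$, $t=1,\dots,n$, are i.i.d. from $P$, and $n\ge2$. In trial $t$ the algorithm sees $x_t$ and $\eta(x_t)$, predicts $\hat y_t$, and then sees $y_t$. We write $C_t=\frac1t\sum_{i\le t}C(y_i,\hat y_i)$.

**Memory.** An *$S$-bit algorithm* carries a state in $\{0,1\}^S$ from one trial to the next. Its prediction is an arbitrary function of the state, $x_t$ and $\eta(x_t)$. Its next state may also depend on $y_t$. Both functions may depend on $m$, $n$, $t$ and an unlimited random string independent of the data. Time and workspace within a trial are free.

The integer counts $tC_t$ take
$$B=3m\lceil\log_2(n+1)\rceil$$
bits. OMMA applied to macro-F1 is thus a $B$-bit algorithm.

**Regret.** As in Kotłowski et al. (2024), the algorithm is compared with the best fixed classifier:
$$R_n=\sup_h\ \mathbb E\,\psi\Big(\frac1n\sum_{t=1}^nC(y_t,h(x_t))\Big)-\mathbb E\,\psi(C_n).$$
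We allow $h$ to be randomized. This does not affect the results, since appending an independent uniform coordinate to $x$ makes every randomized classifier deterministic.

The vectors $\mathbb E\,C(y,h(x))$ form a compact convex set $\mathcal C_P\subseteq\mathcal C$. We put $V(P)=\max_{C\in\mathcal C_P}\psi(C)$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences.

## 3 The algorithm

The algorithm stores a sketch of the first $T=2^\Lambda$ trials, uses it to select a target in $\mathcal C$, and then steers $C_t$ toward that target.

For $g=(a,b,b')\in[-1,1]^{3m}$, let $f_g(\eta)=\max_j(a_j\eta_j+b_j)$. The support function of $\mathcal C_P$ is
$$\sigma(g)=\max_{C\in\mathcal C_P}g\cdot C=\mathbb E f_g(\eta(x))+b'\cdot\mathbb E y.$$
Let $\eta_t^{(\ell)}=2^{-\ell}\lfloor2^\ell\eta(x_t)\rfloor$ for $\ell\ge0$, with entrywise rounding, and let $\eta_t^{(-1)}=0$. We estimate $\sigma$ by
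$$\hat\sigma(g)=f_g(0)+\sum_{\ell=0}^{\Lambda}\frac{2^\ell}{T}\sum_{t\le T/2^\ell}\Big(f_g(\eta_t^{(\ell)})-f_g(\eta_t^{(\ell-1)})\Big)+b'\cdot\frac1T\sum_{t\le T}y_t. \tag{1}$$
Finally, define
$$\hat D(C)=\max_{g\in[-1,1]^{3m}}\big(g\cdot C-\hat\sigma(g)\big),\qquad \Phi(Z)=\sum_{i=1}^{3m}\sqrt{Z_i^2+n/m}.$$

> **Algorithm 1.** Maintain the counts $tC_t$ throughout.
>
> 1. For $t\le T$, predict arbitrarily. Store $y_t$, and store $\eta_t^{(\ell)}$ for each $\ell\ge0$ with $t\le T/2^\ell$.
> 2. Let $\hat C\in\mathcal C$ maximize $\psi(C)-8\hat D(C)$ to within $1/n$. It is a fixed function of the stored data and is recomputed when needed.
> 3. For $t>T$, put $Z_{t-1}=(t-1)(C_{t-1}-\hat C)$ and predict
> $$\hat y_t\in\operatorname*{argmin}_{\hat y}\ \nabla\Phi(Z_{t-1})\cdot C(\eta(x_t),\hat y).$$

**Motivation.** About $m/\varepsilon^2$ examples determine $\mathcal C_P$ to accuracy $\varepsilon$ in $\ell_1$, but storing whole probability vectors would cost another factor of $m$. Estimator (1) avoids this cost by the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008). Fine digits of $\eta$ have little influence, so they are kept for few examples. Step 3 is the OMMA rule applied to a smoothed distance from the target, and is a form of approachability (Blackwell, 1956).

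## 4 Theoretical analysis

**Assumption 4.1.** Every class has probability at least $1/(2m)$.

Let $R^\star(m,n,S)$ be the infimum over $S$-bit algorithms of the worst-case regret under Assumption 4.1.

**Theorem 4.2.** *Let $m\le n$ and $S\ge2B$. For a suitable $T$, Algorithm 1 is an $S$-bit algorithm, and under Assumption 4.1,*
$$R_n\le K\sqrt{\frac{m\ln^3n}{S}}+K\Big(\frac mn\Big)^{1/3}\sqrt{\ln n}.$$

The proof is in Appendix B. Our main result is the converse, proved in Appendix C.

**Theorem 4.3.** *Let $r\ge2$ be an integer, let $m\ge K\,r\,n^{2/r}\ln n$ be even, and let $S\ge B$. For every $S$-bit algorithm there is a distribution with equally likely classes on which*
$$R_n\ \ge\ c\,9^{-r}n^{-1/r}\sqrt{\frac mS}-36\sqrt{\frac mn}.$$
*The function $\eta$ depends only on $m$ and $r$, and may be known to the algorithm in advance.*

**Corollary 4.4.** *Fix $\alpha>0$. Let $n\to\infty$ with $m$ even, $m/\ln^2n\to\infty$, $m\le n^{1-\alpha}$ and $2B\le S\le m^{1/3}n^{2/3}$. Then*
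$$R^\star(m,n,S)=n^{\pm o(1)}\sqrt{m/S}.$$

*Proof.* In this range $(m/n)^{1/3}\le\sqrt{m/S}$, so Theorem 4.2 gives the upper bound. The same inequality gives $\sqrt{m/n}\le n^{-\alpha/6}\sqrt{m/S}$.

Fix $0<\beta<\alpha/18$ and take $r=\lceil\beta\ln n\rceil$. Then $n^{1/r}\le e^{1/\beta}$ and $9^{-r}\ge n^{-3\beta}/9$. For large $n$, Theorem 4.3 applies and gives $R^\star=\Omega_\beta(n^{-3\beta}\sqrt{m/S})$. Since $\beta$ can be arbitrarily small, the lower bound follows. ∎

**Remark 4.5.** Taking $r=\lceil\sqrt{\ln n}\rceil$ makes the loss explicit. For large $n$ and even $m\ge e^{3\sqrt{\ln n}}$, the coefficient of $\sqrt{m/S}$ in Theorem 4.3 is at least $e^{-4\sqrt{\ln n}}$. For example, let $n=m^{100}$. Algorithm 1 with enough memory has regret $\tilde O(m^{-33})$. Every algorithm with $m\,\mathrm{polylog}(m)$ bits has worst-case regret at least $e^{-O(\sqrt{\ln m})}$.

**Idea of the lower bound.** Suppose two classes compete for a small supply of good instances and a larger supply of poor ones. Macro-F1 is maximized when they specialize: one takes all the good instances and the other takes all the poor ones. Either class can play either role, so $m/2$ such pairs encode $m/2$ free Boolean variables.

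Now add instances that point to $r$ classes from different pairs. Such an instance is worth more if at least one of these classes plays the first role, so it acts as a clause. Biasing the clauses by a hidden parity of strength $\delta$ raises the optimal macro-F1 by $\delta\,2^{-O(r)}$, independently of $m$. This use of parity constraints inside clauses is familiar from Feige (2002).

An algorithm with small regret would reveal the bias through its own score. Detecting the bias, however, takes nearly $m/\delta^2$ bits.

## 5 Alternative variants of the problem

**Other notions of regret.** Kotłowski et al. (2026) compare the algorithm with the best predictions for the realized inputs. That benchmark is at least as large as ours, so Theorem 4.3 applies to it directly. They also consider learners that return a classifier, for which we have the following bound.

**Proposition 5.1.** *Suppose an $S$-bit algorithm reads $n$ examples and returns a classifier $\hat h$ determined by its final state and its random string. Let $C(\hat h)\in\mathcal C_P$ be the population confusion vector of $\hat h$. Up to the values of the constants, Theorem 4.3 holds with $V(P)-\mathbb E\,\psi(C(\hat h))$ in place of $R_n$.*

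**Jaccard index.** The macro-averaged Jaccard index, also called mean intersection over union, is $\frac1m\sum_j\mathrm{tp}_j/(p_j+q_j-\mathrm{tp}_j)$.

**Proposition 5.2.** *Up to the values of the constants, Theorems 4.2 and 4.3 hold for this metric, and hence so does Corollary 4.4.*

Both proofs are in Appendix D.

## 6 Discussion

For concave metrics, the running confusion matrix is all that an online learner must remember. For macro-F1, the best worst-case regret is roughly the inverse square root of the number of bits kept per class. This is an asymptotic worst-case statement, and it is consistent with the good behavior of OMMA on benchmark data.

Three questions remain open. First, our bounds differ by a factor $n^{o(1)}$. Second, the lower bound requires $m$ of order at least $\ln^2 n$, so it says nothing about a fixed number of classes. Third, Step 2 of Algorithm 1 is a global non-concave maximization. The algorithm shows what memory permits, but we do not know what can be attained efficiently.

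## Appendix A. Two basic lemmas

Assumption 4.1 holds throughout the appendices. Put $e_n=12\sqrt{m/n}$.

**Lemma A.1.** *If $C\in\mathcal C_P$ and $C'\in\mathcal C$, then $|\psi(C)-\psi(C')|\le4\|C-C'\|_1$.*

*Proof.* Fix a class. Let $N/D$ and $F'=N'/D'\in[0,1]$ be its F1 scores at $C$ and $C'$. The identity $N'=F'D'$ holds even if $D'=0$. Hence
$$\Big|\frac ND-F'\Big|=\frac{|(N-N')-F'(D-D')|}{D}\le2m\big(|N-N'|+|D-D'|\big).$$
Averaging over the classes proves the claim. ∎

**Lemma A.2.** *For any online algorithm there are a random $\bar C\in\mathcal C_P$ and a random $\xi\ge0$ with $|\psi(C_n)-\psi(\bar C)|\le\xi$ and $\mathbb E\xi\le e_n$. Consequently,*
$$\psi(C_n)\le V(P)+\xi,\qquad \big|R_n-\big(V(P)-\mathbb E\psi(C_n)\big)\big|\le e_n.$$

*Proof.* Given the past and the random string, $\hat y_t$ is a function of $x_t$. So the conditional expectation of $C(y_t,\hat y_t)$ lies in $\mathcal C_P$. Let $\bar C$ be the average of these conditional expectations over $t$. It lies in $\mathcal C_P$ by convexity.

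Orthogonality of martingale differences gives $\mathbb E\|C_n-\bar C\|_2^2\le3/n$, so $\mathbb E\|C_n-\bar C\|_1\le3\sqrt{m/n}$. By Lemma A.1 we may take $\xi=4\|C_n-\bar C\|_1$.

The same argument applies to a fixed classifier, with $\bar C$ equal to its population confusion vector. Thus the benchmark in $R_n$ is within $e_n$ of $V(P)$. ∎

## Appendix B. Proof of Theorem 4.2

**Memory.** Let $T$ be the largest power of two not exceeding
$$\min\Big\{m^{1/3}n^{2/3},\ \frac{S}{2(2+\log_2n)\lceil\log_2(m+1)\rceil}\Big\}.$$
The hypotheses place this minimum in $[1,n]$.

The vector $2^\ell\eta_t^{(\ell)}$ describes a multiset of at most $2^\ell$ classes. It fits in $2^\ell\lceil\log_2(m+1)\rceil$ bits, and it determines $\eta_t^{(\ell-1)}$. Each of the $\Lambda+1$ levels therefore takes $T\lceil\log_2(m+1)\rceil$ bits, and so do the stored labels. The sketch takes at most $S/2$ bits, and the counts take $B\le S/2$ bits.

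**Estimation.** Let $\Delta=\sup_g|\hat\sigma(g)-\sigma(g)|$. The expectations of the levels in (1) telescope, leaving a bias of at most $2^{-\Lambda}=1/T$.

Level $\ell$ is an average of $T/2^\ell$ independent terms bounded in absolute value by $2^{-\ell}$. Restrict $(a,b)$ to a grid of mesh $1/T$, which has $(2T+1)^{2m}$ points. This changes the deviation of a level from its mean by at most $8/T$. By Hoeffding's maximal inequality, the expected largest deviation over the grid is at most $K2^{-\ell/2}\sqrt{m\ln n/T}$.

The label term contributes at most $\sqrt{m/T}$ in expectation. Summing over the levels gives
$$\mathbb E\Delta\le K\sqrt{m\ln n/T}. \tag{2}$$

**The target.** Let $D(C)$ be the $\ell_1$ distance from $C$ to $\mathcal C_P$. By duality, $D(C)=\max_g(g\cdot C-\sigma(g))$, so $|D-\hat D|\le\Delta$. Put $\Delta'=16\Delta+1/n$. Comparing $\hat C$ with a maximizer of $\psi$ on $\mathcal C_P$ gives
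$$\psi(\hat C)-8D(\hat C)\ge V(P)-\Delta'. \tag{3}$$
Lemma A.1 gives $\psi(\hat C)\le V(P)+4D(\hat C)$. Hence $D(\hat C)\le\Delta'/4$.

Let $C^\circ\in\mathcal C_P$ be a point nearest to $\hat C$. Apply Lemma A.1 to the pairs $(C^\circ,\hat C)$ and $(C^\circ,C_n)$, and then use (3):
$$\psi(C_n)\ge V(P)-\Delta'-4\|C_n-\hat C\|_1. \tag{4}$$

**Tracking.** For $t>T$ we have $Z_t-Z_{t-1}=C(y_t,\hat y_t)-\hat C$, whose squared Euclidean norm is at most $6$. Step 3 minimizes a linear objective at each $x_t$, so it does at least as well on that objective as the classifier realizing $C^\circ$. Since $\|\nabla\Phi\|_\infty\le1$,
$$\mathbb E\big[\nabla\Phi(Z_{t-1})\cdot(Z_t-Z_{t-1})\mid\text{past}\big]\le\nabla\Phi(Z_{t-1})\cdot(C^\circ-\hat C)\le D(\hat C).$$
The Hessian of $\Phi$ has norm at most $\sqrt{m/n}$. Therefore
$$\mathbb E\Phi(Z_t)\le\mathbb E\Phi(Z_{t-1})+\mathbb ED(\hat C)+3\sqrt{m/n}.$$
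Also $\Phi(Z_T)\le6T+3\sqrt{mn}$ and $\Phi(Z_n)\ge\|Z_n\|_1$. Summing over $t$ yields
$$\mathbb E\|C_n-\hat C\|_1\le6T/n+6\sqrt{m/n}+\mathbb E\Delta'/4.$$
Together with (2), (4) and Lemma A.2, this gives $R_n\le K(\sqrt{m\ln n/T}+T/n)$. Substituting the value of $T$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 The distributions

Let $d=m/2$, and name the classes $(i,+1)$ and $(i,-1)$ for $i\in[d]$. Put $\theta=1/(6r)$, and let $\nu>0$ be a parameter fixed in Lemma C.2. Each instance *marks* some classes, as follows.

| Instance | Marked classes | $\eta_j$ on each marked class | Weight |
|---|---|---|---|
| $H_i$, $i\in[d]$ | $(i,+1),(i,-1)$ | $3\theta$ | $1/2$ |
| $L_i$, $i\in[d]$ | $(i,+1),(i,-1)$ | $\theta$ | $3/2$ |
| clause $(I,s)$, with $I$ an $r$-subset of $[d]$ and $s\in\{\pm1\}^I$ | $(i,s_i)$ for $i\in I$ | $3\theta$ | equal, with total $\nu m$ |

The remaining conditional probability is spread evenly over the unmarked classes. Write $a_j(x)=\eta_j(x)/\theta$. An unmarked class has $a_j(x)\le\zeta:=2/(\theta m)=12r/m$. The hypothesis on $m$ lets us make $\zeta$ smaller than any given absolute constant. In particular, $0\le a_j(x)\le3$ for all $j$ and $x$.

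Let $P_0$ draw instances in proportion to their weights, which sum to $(1+\nu)m$. For $w\in\{\pm1\}^d$, let $P_w$ multiply the weight of each clause by $1+\delta\phi_w(I,s)$, where $0<\delta\le1/2$ and
$$\phi_w(I,s)=-\prod_{i\in I}(-s_iw_i).$$
This does not change the total weight.

By symmetry, all classes are equally likely under $P_0$. For fixed $I$, each $\eta_j(I,s)$ depends on at most one sign, so it is orthogonal to $\phi_w$ because $r\ge2$. Hence all classes are equally likely under $P_w$ as well.

Let $h_j(x)$ be the probability that a classifier $h$ predicts $j$ at $x$. Define
$$A_j=\sum_x\mathrm{weight}(x)h_j(x)a_j(x),\qquad D_j=1+\nu+\sum_x\mathrm{weight}(x)h_j(x),\qquad f_j=\frac{A_j}{D_j}\in[0,3].$$
The population F1 score of class $j$ is $2\theta f_j$. So the population macro-F1 equals $2\theta\Psi/m$, where $\Psi=\sum_jf_j$.

### C.2 The hidden parity raises the optimum

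We first consider one pair of classes in isolation. Let
$$g(u,v)=\frac{3u+v}{1+u+v},\qquad G(u,v,u',v')=g(u,v)+g(u',v').$$
The domain of $G$ is the polytope of nonnegative vectors with $u+u'\le\frac12$ and $v+v'\le\frac32$. Call its vertices $(\frac12,0,0,\frac32)$ and $(0,\frac32,\frac12,0)$ *specialized*.

**Lemma C.1.** *There is an absolute constant $c_0\in(0,1]$ such that $G\le\frac85-c_0\rho$ on this polytope, where $\rho$ is the $\ell_1$ distance to the nearer specialized vertex. At both specialized vertices, $G=\frac85$.*

*Proof.* Let $(u,v)\in[0,\frac12]\times[0,\frac32]$ and $q=u+v$. Then
$$g(u,v)-\tfrac{11}{10}u-\tfrac1{10}v=\frac q{1+q}-\frac q{10}+u\,\frac{1-q}{1+q}.$$
We bound this by taking $u$ as large as possible when $q\le1$, and as small as possible when $q\ge1$.

| Range of $q$ | Extreme $u$ | Upper bound | Behavior in $q$ |
|---|---|---|---|
| $[0,\frac12]$ | $q$ | $\frac{3q}{1+q}-\frac{11q}{10}$ | strictly increasing |
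| $[\frac12,1]$ | $\frac12$ | $\frac12-\frac q{10}$ | strictly decreasing |
| $[1,\frac32]$ | $0$ | $\frac q{1+q}-\frac q{10}$ | strictly increasing |
| $[\frac32,2]$ | $q-\frac32$ | $\frac{3q-3}{1+q}-\frac{11q}{10}+\frac32$ | strictly decreasing |

The maximum is $\frac9{20}$, attained only at $(\frac12,0)$ and $(0,\frac32)$. Consequently
$$G\le\tfrac9{10}+\tfrac{11}{10}(u+u')+\tfrac1{10}(v+v')\le\tfrac85,$$
with $G=\frac85$ exactly at the specialized vertices.

At $(\frac12,0,0,\frac32)$ the gradient of $G$ is $(\frac43,0,\frac{24}{25},\frac4{25})$. A feasible displacement from this vertex has the form $(-\lambda,\mu',\lambda',-\mu)$ with $0\le\lambda'\le\lambda$ and $0\le\mu'\le\mu$. The derivative along it is at most $-\frac{28}{75}\lambda-\frac4{25}\mu$, which is at most $-\frac2{25}$ times its $\ell_1$ length.

This proves the claimed inequality near this vertex, and by symmetry near the other. Outside these two neighborhoods it follows from compactness. ∎

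**Lemma C.2.** *There is a choice of $\nu$, depending only on $r$, such that for all $w$ and all $\delta\le2^{-r}/30$,*
$$V(P_w)\ge V(P_0)+c\,\delta\,4^{-r}r^{-2}.$$

*Proof.* Let $h$ be optimal for $P_0$. The quantities $A_j,D_j,f_j$ below refer to $h$ under $P_0$. We may assume $\zeta\le c_0/2$.

*Step 1: the pairs are nearly specialized.* For a class $j$ in pair $i$, split the weight that $h$ assigns to $j$ into four parts:

- $u_j$ from $H_i$;
- $v_j$ from $L_i$;
- $z_j$ from the instances $H_{i'}$ and $L_{i'}$ with $i'\ne i$;
- $\kappa_j$ from clauses.

Let $\rho_i$ be the distance in Lemma C.1 for pair $i$. At most $\rho_i$ of the weight of $H_i$ and $L_i$ leaves pair $i$. So $\sum_jz_j\le\sum_i\rho_i$, while $\sum_j\kappa_j=\nu m$. Since $f_j\le g(u_j,v_j)+\zeta z_j+3\kappa_j$, Lemma C.1 gives
$$\Psi\le\tfrac85d-\tfrac{c_0}2\sum_i\rho_i+3\nu m.$$

Compare this with a classifier that specializes every pair and assigns the clauses arbitrarily. Each of its ratios falls short of the corresponding value of $g$ by at most $\nu$ plus the clause weight of that class. Its objective is thus at least $\frac85d-2\nu m$. Optimality of $h$ yields
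$$\sum_i\rho_i\le10\nu m/c_0. \tag{5}$$

Swapping the two classes of pair $i$, and flipping $s_i$ in all clauses, preserves $P_0$. Given $w$, we may therefore choose the optimal $h$ so that, for every $i$, a nearest specialized vertex gives $H_i$ to class $(i,w_i)$.

*Step 2: the marginal value of a clause.* The derivative of $\Psi$ with respect to the weight of $x$ assigned to class $j$ is
$$\gamma_j(x)=\frac{a_j(x)-f_j}{D_j}.$$
First-order optimality of $h$ implies
$$\sum_jh_j(x)\gamma_j(x)=\max_j\gamma_j(x)=:\Gamma(x). \tag{6}$$

If a clause $x$ marks $j$, then $\gamma_j(x)$ equals $\gamma_j:=3/D_j-A_j/D_j^2$. At the specialized vertex with $\nu=0$, the corresponding values are
$$\gamma^\circ_{(i,w_i)}=\tfrac43,\qquad\gamma^\circ_{(i,-w_i)}=\tfrac{24}{25}.$$
The map $(A,D)\mapsto3/D-A/D^2$ is Lipschitz on the convex set $\{D\ge1,\ 0\le A\le3D\}$. For $j$ in pair $i$, the point $(A_j,D_j)$ is within $K(\rho_i+z_j+\kappa_j+\nu)$ of its value at the vertex. By (5), there is an absolute constant $K_0\ge1$ with
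$$\sum_j|\gamma_j-\gamma_j^\circ|\le K_0\nu m.$$

For a clause $x=(I,s)$, let $\Gamma^\circ(x)$ be the largest $\gamma_j^\circ$ among its marked classes:
$$\Gamma^\circ(x)=\tfrac43-\tfrac{28}{75}\,\mathbf 1\{s_i=-w_i\text{ for all }i\in I\}.$$
An unmarked class has $\gamma_j(x)\le\zeta<\frac{24}{25}$. Therefore $|\Gamma(x)-\Gamma^\circ(x)|$ is at most the sum of $|\gamma_j-\gamma_j^\circ|$ over the marked classes.

In the rest of this proof, $\mathbb E$ refers to a uniformly random clause. Each class is marked with probability $r/m$, so $\mathbb E|\Gamma-\Gamma^\circ|\le K_0r\nu$. The function $\phi_w$ has mean zero, and it equals $-1$ on the event in the formula for $\Gamma^\circ$. Hence
$$\mathbb E[\phi_w\Gamma]\ge\tfrac{28}{75}2^{-r}-K_0r\nu. \tag{7}$$

*Step 3: the same classifier under $P_w$.* Passing from $P_0$ to $P_w$ changes $A_j$ and $D_j$ by
$$A_j'=\delta\nu m\,\mathbb E[\phi_wh_ja_j],\qquad D_j'=\delta\nu m\,\mathbb E[\phi_wh_j].$$
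With $N_j=A_j'-f_jD_j'$, the change in $f_j$ is exactly $N_j/(D_j+D_j')$. We have $|N_j|\le3\delta\kappa_j$, $|D_j'|\le\delta D_j$ and $D_j+D_j'\ge1$. So this change is at least $N_j/D_j-3\delta^2\kappa_j$.

By (6), $\sum_jN_j/D_j=\delta\nu m\,\mathbb E[\phi_w\Gamma]$. By (7), $\Psi$ therefore increases by at least
$$\delta\nu m\Big(\tfrac{28}{75}2^{-r}-K_0r\nu-3\delta\Big).$$
Choose $\nu=2^{-r}/(10K_0r)$. The bracket is then at least $2^{-r}/6$. Multiplying by $2\theta/m$ proves the lemma. ∎

### C.3 Small memory cannot detect the parity

For $b\in\{\pm1\}^n$ write $b^J=\prod_{t\in J}b_t$, and let $\hat f(J)$ denote the Fourier coefficients of a function $f$ under the uniform measure. We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9): for every real function $f$ on the Boolean cube and every $0\le\tau\le1$,
$$\sum_J\tau^{2|J|}\hat f(J)^2\le\big(\mathbb E|f|^{1+\tau^2}\big)^{2/(1+\tau^2)}. \tag{8}$$

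**Lemma C.3.** *Let $\chi\in\{\pm1\}^n$ be random with $\mathbb E\chi^J=0$ for $1\le|J|\le2k$. Given $\chi$, let $b_1,\dots,b_n$ be independent signs with means $\delta\chi_t$, where $0<\delta\le1/2$. Let $F:\{\pm1\}^n\to\{0,1\}$ be computed in one pass with at most $2^M$ states after each input. Then*
$$|\mathbb EF(b)-\hat F(\emptyset)|\le n\,2^{4\delta^2M-k}.$$

*Proof.* Let $U_{t,v}(b_1,\dots,b_t)$ indicate that the state after $t$ inputs is $v$. Let $W_{t,v}(b_{t+1},\dots,b_n)$ be the output when the computation continues from $v$. Then $F=\sum_vU_{t,v}W_{t,v}$ for each $t$.

Following Forbes and Kelley (2018), group the monomials of $F$ of degree at least $k$ by their $k$-th smallest index. This gives
$$F=F_{<k}+\sum_{t,v}E_{t,v}W_{t,v},\qquad E_{t,v}(b)=\sum_{J\subseteq[t],\ t\in J,\ |J|=k}\hat U_{t,v}(J)\,b^J,$$
where $F_{<k}$ is the part of $F$ of degree below $k$. The assumption on $\chi$ gives $\mathbb EF_{<k}(b)=\hat F(\emptyset)$.

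Given $\chi$, the factors $E_{t,v}(b)$ and $W_{t,v}(b)$ are independent. The first has conditional mean $\delta^kE_{t,v}(\chi)$, and the second lies in $[0,1]$. Monomials of degree $k$ are orthonormal under the law of $\chi$. Let $\pi_{t,v}$ be the mean of $U_{t,v}$ under uniform inputs. Cauchy–Schwarz and (8) with $\tau=2\delta$ give
$$\big|\mathbb E[E_{t,v}(b)W_{t,v}(b)]\big|\le\delta^k\Big(\sum_{|J|=k}\hat U_{t,v}(J)^2\Big)^{1/2}\le2^{-k}\,\pi_{t,v}^{1/(1+4\delta^2)}.$$
For each $t$, the numbers $\pi_{t,v}$ sum to one over at most $2^M$ states. By concavity, $\sum_v\pi_{t,v}^{1/(1+4\delta^2)}\le2^{4\delta^2M}$. Summing over $t$ completes the proof. ∎

Now set
$$k=\Big\lfloor\frac d{16r(10n)^{2/r}}\Big\rfloor,\qquad\delta=\frac{2^{-r}}{30}\sqrt{\frac kS}. \tag{9}$$
The hypothesis on $m$ ensures that $d\ge2r$, $k\ge2\log_2(10n)$ and $k\ge c\,m/(r\,n^{2/r})$. Since $k\le m\le S$, we also have $\delta\le2^{-r}/30$.

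**Lemma C.4.** *Consider a randomized test that reads $n$ labeled examples with $2S$ bits of memory. Its acceptance probability under $P_w$, averaged over uniform $w$, exceeds its acceptance probability under $P_0$ by at most $1/2$.*

*Proof.* Draw independent uniform $r$-subsets $I_1,\dots,I_n$ of $[d]$. Given a sign $b_t$, generate example $t$ as follows.

- With probability $1/(1+\nu)$, draw one of the instances $H_i,L_i$ in proportion to its weight.
- Otherwise take the clause $(I_t,s)$, with $s$ uniform subject to $-\prod_{i\in I_t}(-s_i)=b_t$.

In both cases, draw the label from $\eta$. Independent uniform signs $b_t$ produce an i.i.d. sample from $P_0$. Independent signs with means $\delta\chi_t$, where $\chi_t=\prod_{i\in I_t}w_i$, produce an i.i.d. sample from $P_w$.

For uniform $w$, we have $\mathbb E_w\chi^J=0$ unless the sets $I_t$, $t\in J$, cover each element an even number of times. Fix $J$ of size $j$ with $1\le j\le2k$, and reveal the $jr$ elements of these sets one at a time. An even cover requires at least $jr/2$ of them to repeat an earlier element. Each repeats with conditional probability at most $jr/(d-r)\le4kr/d$. So $J$ is an even cover with probability at most
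$$2^{jr}(4kr/d)^{jr/2}=(16kr/d)^{jr/2}\le(10n)^{-j}.$$
By a union bound, the probability that some such $J$ is an even cover is at most $\sum_{j\ge1}10^{-j}=1/9$.

Outside this event, fix the sets $I_t$, the auxiliary randomness used to generate the examples, and the random string of the test. The test becomes a one-pass function of $b$ with at most $2^{2S}$ states. By Lemma C.3 and (9), its two acceptance probabilities differ by at most
$$n2^{8\delta^2S-k}\le n2^{-k/2}\le1/10.$$
The overall difference is at most $1/9+1/10<1/2$. ∎

### C.4 From testing to regret

By Lemma C.2 and (9), there is a number $\varepsilon$ with $V(P_w)\ge V(P_0)+\varepsilon$ for every $w$, where
$$\varepsilon\ge c\,8^{-r}r^{-5/2}n^{-1/r}\sqrt{m/S}\ge c\,9^{-r}n^{-1/r}\sqrt{m/S}.$$

Given an $S$-bit algorithm, run it while maintaining the counts $tC_t$, and accept if $\psi(C_n)>V(P_0)+\varepsilon/2$. This test uses $S+B\le2S$ bits.

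Under $P_0$, Lemma A.2 and Markov's inequality bound its acceptance probability by $2e_n/\varepsilon$. By Lemma C.4, there is a $w$ such that under $P_w$ the test rejects with probability at least $1/2-2e_n/\varepsilon$.

Work under this $P_w$, and take $\xi$ from Lemma A.2. The variable $Y=V(P_w)+\xi-\psi(C_n)$ is nonnegative, and it is at least $\varepsilon/2$ whenever the test rejects. Hence $\mathbb EY\ge\varepsilon/4-e_n$. Applying Lemma A.2 once more,
$$R_n\ge V(P_w)-\mathbb E\psi(C_n)-e_n\ge\mathbb EY-2e_n\ge\frac\varepsilon4-36\sqrt{\frac mn}.\qquad∎$$

## Appendix D. Proofs for Section 5

**Proof of Proposition 5.1.** Use Appendices C.1–C.3 with $2n$ in place of $n$. The test runs the learner on $n$ examples and then applies $\hat h$ to $n$ further examples. Let $C'$ be the empirical confusion vector on the second part. The test accepts if $\psi(C')>V(P_0)+\varepsilon/2$, and it uses $S+B$ bits.

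Conditionally on $\hat h$, Lemma A.2 gives $|\psi(C')-\psi(C(\hat h))|\le\xi$ with $\mathbb E\xi\le e_n$. As in Appendix C.4, there is a $w$ for which $Y=V(P_w)+\xi-\psi(C')$ has mean at least $\varepsilon/4-e_n$. The claim follows from $V(P_w)-\psi(C(\hat h))\ge Y-2\xi$. ∎

**Proof of Proposition 5.2.** A class with F1 score $F$ has Jaccard index $F/(2-F)$, which is $2$-Lipschitz on $[0,1]$. So Appendices A and B hold after doubling the Lipschitz constant, $e_n$, and the penalty in Step 2 of Algorithm 1.

For the lower bound, take $\theta=\theta_0/r$ with a small absolute constant $\theta_0$. The score of class $j$ becomes $\theta\,\omega(f_j)$, where $\omega(f)=f/(1-\theta f)$. On $[0,3]$ the function $\omega$ is convex, with $1\le\omega'\le1+O(\theta)$ and $\omega''=O(\theta)$.

Replacing $g$ by $\omega\circ g$ adds to $G$ an $O(\theta)$-Lipschitz function that takes equal values at the two specialized vertices. For small $\theta_0$, Lemma C.1 therefore holds with $c_0/2$ and the new maximum value. The proof of Lemma C.2 changes as follows.

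- In Step 1, only the constants and the maximum value change.
- In Step 2, $\gamma_j(x)$ acquires the factor $\omega'(f_j)$. The reference values become $\frac43\omega'(1)$ and $\frac{24}{25}\omega'(\frac35)$, which still differ by at least $\frac{28}{75}$.
- In Step 3, convexity bounds the change in $\omega(f_j)$ from below by $\omega'(f_j)$ times the change in $f_j$.

This proves Lemma C.2 up to constants. Appendices C.3 and C.4 use the metric only through Lemmas A.2 and C.2, so they apply as before. ∎
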